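\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\funcset}{\mathfrak{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Bin}{\operatorname{Bin}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{Vanishing Error Under Locally Bounded Adversaries:
Distributed Optimization of Private i.i.d.\ Functions on Clustered Networks}
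\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant fraction of adversarial nodes forces a constant worst-case error in distributed optimization. We show that this error floor can disappear when each regular node has at most $F$ adversarial in-neighbors, the local convex functions are drawn independently from one unknown distribution, and the attacker does not know the draws in advance. We consider networks with $B$ known disjoint clusters of $m\ge 2F+1$ nodes, each of which can hold at most $F$ adversaries, and give conditions under which the nodes can exchange their functions so that adversarial reports are independent of regular ones. For scalar functions with bounded subgradients, we then obtain an expected optimality gap of order
\[
\min\Big\{\frac Fm,\ \sqrt{\frac Fm}\,B^{-1/(4F+2)}\Big\}+\frac1{\sqrt{mB}},
\]
with an output that always lies in the convex hull of the regular nodes' minimizers. On a ring of clusters this rate is optimal up to an absolute constant, while an attacker who knows the draws forces a gap of order $F/m$ for every $B$. In higher dimensions we obtain the dimension-free rate $B^{-1/(4F+4)}$, with no claim of computational efficiency. Finally, we consider arbitrary graphs and a decision maker who receives such reports and may raise an alarm. For differentiable scalar functions whose derivatives are bounded in mean square, we show that the damage an attacker can do without being detected is of order exactly $\sqrt{p_c}$, where $p_c$ is the threshold of $(F+1)$-neighbor bootstrap percolation on the graph.
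\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed optimization, each node of a network holds a convex function, and the nodes seek a common point that minimizes the average of these functions. Sundaram and Gharesifard \cite{SG} studied this problem under the \emph{$F$-local} model, in which every regular node has at most $F$ adversarial in-neighbors. Their algorithm guarantees convergence to the convex hull of the regular nodes' minimizers. They also proved two limitations. An algorithm that is always exact in the absence of adversaries can be steered without detection, and an algorithm with their guarantee can be forced to make an error proportional to the fraction of nodes in a maximum $F$-local set. They asked which properties of the graph govern the distance to optimality, and for which classes of functions near-optimal solutions are possible.

Limitations of this kind appear throughout the literature. Exact optimization is impossible in general \cite{SV}, and requires redundancy among the functions \cite{GV}. With heterogeneous functions there is an error floor, set by the global or local fraction of adversaries, that does not decay with the size of the network \cite{KHJ,AFG,RWL,PLVL}. When only the total number of adversaries is bounded, drawing the functions independently from a common distribution does not help. The floor is then the bias of Huber's contamination model \cite{Huber,CGR}, and it decays only as each node acquires more data, so that the local functions become alike \cite{YCRB}. Another line of work seeks exact convergence by statistically identifying the adversarial nodes \cite{ZQLZ}.

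The main objective of this paper is to show that a \emph{local} bound on the adversaries is fundamentally different from a global one. If the functions are independent draws that the attacker has not seen, the floor can vanish even though a constant fraction of the nodes is Byzantine. The local functions may remain very different from one another, and the algorithm makes no attempt to identify the adversaries.

\subsection*{Statement of Contributions}

The first contribution is an algorithm for networks that contain many clusters, where a cluster is a set of nodes that the $F$-local condition prevents from holding more than $F$ adversaries. Geometric networks with well-populated cells are of this kind. The nodes first exchange \emph{sealed reports}, meaning that the adversarial reports are independent of the regular ones. We give two settings in which this needs no server. Each cluster's subgradients are then taken as the roots of a polynomial, the polynomials are averaged, and the median root of a suitable derivative is extracted. For scalar functions with bounded subgradients, the error has the rate displayed in the abstract (Theorem~\ref{thm:main}). For instance, there are networks of degree $8$ in which one ninth of the nodes may be Byzantine and the error is $O(n^{-1/6})$. A slightly slower rate holds uniformly in the dimension (Theorem~\ref{thm:dim}). In the scalar case the safety guarantee of \cite{SG} is retained (Theorem~\ref{thm:safe}).

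As our second contribution, we show that the scalar rate is optimal on a ring of clusters, in all three parameters and for all algorithms. We also show that the attacker's ignorance of the draws is necessary there: against the fully informed attacker of \cite{SG}, the floor returns (Theorem~\ref{thm:lower}).

Our third contribution concerns arbitrary graphs. For a decision maker who has sealed reports and may raise an alarm, and for scalar functions with derivatives bounded in mean square, we determine the damage of undetected attacks up to a constant factor (Theorem~\ref{thm:detect}). It is governed by the density $p_c$ at which a \emph{random} set of nodes ceases to fit inside a proper $F$-local set. This density can tend to zero while the maximum proper $F$-local set has linear size. For algorithms that may not raise an alarm, we prove that $p_c\to0$ is necessary for vanishing error, but we prove a converse only for clustered networks.

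Several ingredients have precedents. Products of centered variables, at least one of which is valid, are used for identification with invalid instruments in \cite{SLT}. Exponents of the form $1/(4k-2)$, and lower bounds by moment matching, are familiar from finite mixtures \cite{HK,WY}. Our root perturbation argument uses Chebyshev's extremal property as in \cite{BEK}. Sealed reports are the simultaneous broadcast of \cite{CGMA}, which we assemble from standard tools \cite{BGW,Koo,ZS}. Lemma~\ref{lem:evalue} is in the spirit of reverse hypercontractivity \cite{MOS} and produces an e-value in the sense of \cite{RGVS}. Bootstrap percolation \cite{JLTV} already appears in \cite{SG}, as a means of bounding maximum $F$-local sets in random graphs.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} describes the problem and the attacker, and Section~\ref{sec:limits} states limitations that apply to every algorithm. We present the protocol in Section~\ref{sec:protocol}, analyze its accuracy in Section~\ref{sec:conv}, and add the safety guarantee in Section~\ref{sec:safety}. Section~\ref{sec:general} treats arbitrary graphs, and Section~\ref{sec:future} lists open problems.

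\section{Mathematical Notation and Terminology}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\ones$ for the all-ones vector, and $\Bin(m,p)$ for a binomial random variable. We will use the fact that when $mp$ is an integer, it is a median of $\Bin(m,p)$. Throughout, $F\ge1$ is an integer and
\[
s\triangleq 2F+1 .
\]

Let $\G=(V,\mathcal E)$ be a directed graph with $n$ nodes, and let $\mathcal N_i^-$ and $\mathcal N_i^+$ be the in-neighbors and out-neighbors of node $i$. A set $S\subseteq V$ is \emph{$F$-local} if $|\mathcal N_i^-\cap S|\le F$ for all $i\notin S$, and \emph{proper} if $S\ne V$. The \emph{$k$-closure} of $S$ is obtained by repeatedly adding any node that has at least $k$ in-neighbors in the current set. A set is \emph{$k$-contagious} if its $k$-closure is $V$. The $(F+1)$-closure of $S$ is the smallest $F$-local set containing $S$. Thus $S$ lies in a proper $F$-local set if and only if it is not $(F+1)$-contagious.

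\begin{definition}[Percolation threshold]
A $p$-random set contains each node independently with probability $p$. The threshold $p_c$ of $\G$ is the value of $p$ for which a $p$-random set is $(F+1)$-contagious with probability $1/2$.
\end{definition}

Let $\mathcal T$ be a proper $F$-local set of maximum size. The empty set is not $(F+1)$-contagious, and every set with more than $|\mathcal T|$ nodes is. Therefore
\begin{equation}\label{eq:pc}
\frac1{2n}\le p_c\le\frac{|\mathcal T|+1}{n}.
\end{equation}

\begin{definition}[Clustered networks]
A set $C\subseteq V$ is a \emph{cluster} if it shares at most $F$ nodes with every proper $F$-local set. A network is \emph{$(m,B)$-clustered} if it has $B$ disjoint clusters $C_1,\dots,C_B$, each of size $m\ge 2F+1$, whose membership is known to the nodes.
\end{definition}

Every $(F+1)$-contagious clique is a cluster. Indeed, an $F$-local set with more than $F$ nodes of the clique contains the whole clique, and hence equals $V$.

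\begin{example}[Geometric networks]\label{ex:geo}
Place $n=mB$ nodes on a circle and join each to the $m$ nearest nodes on either side, where $m\ge2F+1$. Any $m$ consecutive nodes form a $(2F+1)$-contagious clique, so the network is $(m,B)$-clustered. If $m=3F+1$ and $9$ divides $n$, the set consisting of every ninth node is $F$-local. Similarly, suppose a square is divided into a grid of $B$ cells, each containing at least $m\ge2F+1$ nodes, and nodes in the same or adjacent cells are joined. Then any $m$ nodes of a cell form a $(2F+1)$-contagious clique.
\end{example}

\begin{example}[Ring of clusters]\label{ex:ring}
For $m\ge2F+1$ and $B\ge2$, let $\G_{m,B}$ consist of disjoint sets $C_1,\dots,C_B$ of size $m$, with an edge from every node of $C_b$ to every node of $C_{b+1}$ (indices modulo $B$). An $F$-local set with more than $F$ nodes of some $C_b$ contains $C_{b+1}$, and hence everything. The proper $F$-local sets are therefore exactly the sets with at most $F$ nodes in each $C_b$.
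\end{example}

\section{Problem Formulation and Adversary Model}\label{sec:model}

Let $\X\subset\real^d$ be compact and convex, with diameter $D$. Let $\funcset$ be a class of convex functions on $\X$, each with a specified subgradient $g_f(x)$ at every $x\in\X$. Each node $i$ draws its function $f_i$ independently from a distribution $P$ on $\funcset$, which is unknown to the regular nodes. We take $f(x)$ and $g_f(x)$ to be jointly measurable, and $P$-integrable for each $x$. The objective and the optimality gap are
\[
\bar f(x)=\E_{f\sim P}f(x),\qquad \gap(x)=\bar f(x)-\min_{\X}\bar f .
\]
Note that $\E g_f(x)$ is a subgradient of $\bar f$ at $x$. Remark~\ref{rem:empirical} treats the average of the regular nodes' own functions. Until Section~\ref{sec:general} we make the following assumption, as in \cite{SG}.

\begin{assumption}[Bounded subgradients]\label{as:bounded}
There is a known $L$ such that $\|g_f(x)\|\le L$ for all $f\in\funcset$ and $x\in\X$.
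\end{assumption}

An attacker who knows $\G$, $P$ and the algorithm selects a proper $F$-local set $\A$, possibly at random. The nodes in $\R=V\setminus\A$ are regular. The nodes in $\A$ may collude and behave arbitrarily. As in \cite{SG}, they are \emph{malicious} if each must send the same message to all of its out-neighbors, and \emph{Byzantine} otherwise. Communication is synchronous, and a node knows the identity of the sender of each message that it receives.

\begin{definition}[Informed vs.\ uninformed]
An \emph{informed} attacker sees all of the functions $f_i$ before choosing $\A$. An \emph{uninformed} attacker chooses $\A$ before the functions are drawn, and learns about the regular nodes' functions only through the messages that its nodes receive.
\end{definition}

The attacker of \cite{SG} is informed. Our accuracy guarantees are for uninformed attackers.

\section{Fundamental Limitations on Any Algorithm}\label{sec:limits}

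In our lower bounds, an algorithm is any randomized protocol, with or without a trusted server, after which the regular nodes hold a common output. The adversarial nodes merely substitute other functions for their own and then follow the protocol. The output is thus a randomized function of the list of functions in use. Define
\begin{equation}\label{eq:rate}
\varepsilon(m,B)\triangleq\min\Big\{\frac Fm,\ \sqrt{\frac Fm}\,B^{-1/(4F+2)}\Big\}+\frac1{\sqrt{mB}} .
\end{equation}

\begin{theorem}\label{thm:lower}
Consider the network $\G_{m,B}$, with $\X=[0,D]$ and $\funcset$ consisting of the two functions $\pm Lx$. For every algorithm with output $\hat x$, the following hold.
\begin{enumerate}
\item There are a distribution $P$ and an informed attacker for which $\E\gap(\hat x)\ge LDF/(8m)$.
\item There are a distribution $P$ and an uninformed attacker for which $\E\gap(\hat x)\ge LD\,\varepsilon(m,B)/800$.
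\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Since $|\mathcal T|/n=F/m$ in this network, part (i) says that an informed attacker can impose an error of the order identified in \cite{SG} even when the functions are random. The bound in part (ii) tends to zero as $B$ grows, and we now show that it is attained.

\section{A Resilient Protocol Based on Averaging Polynomials}\label{sec:protocol}

\subsection{Sealing the Reports}

An uninformed attacker would gain information by listening to the regular nodes before speaking. The first stage of the protocol makes this information arrive too late to be of use.

\begin{definition}[Sealed reports]
Reports $\tilde f_i\in\funcset$ are \emph{sealed} if $\tilde f_i=f_i$ for every regular node $i$ and, conditionally on $\A$ and on the adversarial reports, the regular functions are independent with distribution $P$.
\end{definition}

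A missing or malformed report is replaced by a fixed member of $\funcset$. A server that receives one private message from each node has sealed reports against an uninformed attacker. To dispense with the server, we use verifiable secret sharing in the following form \cite{BGW}. Consider $m\ge3F+1$ parties with pairwise private links, at most $F$ of them Byzantine. There is a two-phase protocol of fixed duration by which one party, the dealer, shares a string of known length. The first phase fixes a unique string, which is the dealer's own if the dealer is regular, and in that case the adversaries' view of the phase is independent of the string. The second phase delivers the fixed string to every regular party.

\begin{proposition}\label{prop:seal}
Consider an $(m,B)$-clustered network and an uninformed attacker. All regular nodes can obtain the same sealed reports from the members of the clusters if one of the following conditions holds:
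\begin{enumerate}
\item The adversaries are malicious, first-round messages are sent before any of them is received, and $\{i\}\cup\mathcal N_i^+$ is $(2F+1)$-contagious for every cluster member $i$; or
\item The adversaries are Byzantine (and may wait for their incoming messages in each round), links are private, functions have descriptions of a known finite length, and each $C_b$ is a $(2F+1)$-contagious clique with $m\ge3F+1$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Suppose the regular members of a $(2F+1)$-contagious set hold the same report for node $i$. They can spread it by certified propagation \cite{Koo,ZS}: they transmit it, and every other regular node adopts and relays a report for $i$ once $F+1$ in-neighbors have sent that report. No regular node adopts a different report, since the first to do so would need $F+1$ adversarial in-neighbors. Now list the nodes in the order in which the closure adds them. Each added regular node has $2F+1$ earlier in-neighbors, at least $F+1$ of them regular. Thus all regular nodes adopt the report within $n$ rounds.

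Under (i), each cluster member $i$ transmits its function in the first round. The regular nodes of $\{i\}\cup\mathcal N_i^+$ then hold the same report, and they spread it. The adversarial reports were fixed before the attacker received anything.

Under (ii), every member of every cluster shares its function within its cluster, with independent randomness in the different instances. All first phases end before any second phase begins. Apply the secrecy property to one regular dealer at a time, regarding the other instances as part of the adversary. This shows that the attacker's view of the first phases, together with the strings fixed for adversarial dealers, is independent of the regular functions. After the second phases, each cluster spreads its reports.
\end{IEEEproof}

The graph condition in (i) holds in Examples~\ref{ex:geo} and~\ref{ex:ring}. The graph condition in (ii) holds in Example~\ref{ex:geo} when $m\ge3F+1$. The rest of the protocol is a deterministic local computation on the reports, so all regular nodes produce the same output.

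\subsection{The Median Root}

Given real numbers $y_i$ indexed by the members of the clusters, form the monic polynomial
\begin{equation}\label{eq:G}
G(t)=\frac1B\sum_{b=1}^B\binom ms^{-1}\sum_{S\subseteq C_b,\ |S|=s}\ \prod_{i\in S}(t-y_i).
\end{equation}
The normalized inner sum equals $s!/m!$ times the $(m-s)$-th derivative of $\prod_{i\in C_b}(t-y_i)$, so $G$ can be computed with polynomially many arithmetic operations. The \emph{median root} of $G$ is the median of the real parts of its $s$ complex roots, counted with multiplicity. Let $\bar y$ be the average of all $mB$ numbers, and let $w=2LF/m$. We define $\theta(y)$ to be the projection of the median root onto $[\bar y-w,\bar y+w]$.

To see the idea, suppose the regular values are independent with mean $\mu$, and the adversarial values are fixed. Every product in \eqref{eq:G} has at least $F+1$ regular factors, so its expectation is divisible by $(t-\mu)^{F+1}$. Divisibility survives averaging. Thus $\mu$ accounts for a majority of the roots of $\E G$, whatever the adversaries report. By contrast, filtering the values within each cluster and then averaging leaves a bias that does not decay with $B$.

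\subsection{The Optimization Step}\label{sec:bisect}

For $d=1$, each regular node starts with the interval $\X$ and repeats the following steps $J=\lceil\log_2(mB)\rceil$ times:
\begin{enumerate}
\item Let $x$ be the midpoint of the current interval, and set $y_i=g_{\tilde f_i}(x)$.
\item Keep the closed left half of the interval if $\theta(y)\ge0$, and the closed right half otherwise.
\end{enumerate}
The output $\hat x$ is the midpoint of the final interval.

\section{Convergence to the Optimum}\label{sec:conv}

\subsection{Accuracy of the Median Root}

We start with a deterministic fact.

\begin{lemma}\label{lem:roots}
Let $G$ and $G_0$ be monic polynomials of degree $s$, with $G_0$ divisible by $(t-\mu)^{F+1}$ for some $\mu\in\real$. Let $N>0$, and suppose $|G-G_0|\le N$ on the complex disc $|t-\mu|\le4N^{1/s}$. Then the median root of $G$ is within $4N^{1/s}$ of $\mu$.
\end{lemma}

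\begin{IEEEproof}
Let $z_1,\dots,z_s$ be the roots of $G_0$, and let $Q(u)=\prod_j(u-|z_j-\mu|)$. By Chebyshev's theorem, a real monic polynomial of degree $s$ has modulus at least $2(\ell/4)^s$ somewhere on any closed interval of length $\ell$. Hence $|Q(u)|\ge2N$ for some $u\in[0,4N^{1/s}]$, and $u>0$ because $Q(0)=0$. On the circle $|t-\mu|=u$ we have $|G_0(t)|\ge|Q(u)|>|G(t)-G_0(t)|$. By Rouch\'e's theorem, $G$ has at least $F+1$ roots inside this circle, and these are a majority of its roots.
\end{IEEEproof}

We state the main estimate for vectors, since the proof is the same in every dimension.

\begin{proposition}\label{prop:mean}
Let $Y_i\in\real^d$, with $\|Y_i\|\le L$, be indexed by the members of $B$ disjoint sets $C_b$ of size $m\ge s$. Suppose that a fixed set $\A$ has at most $F$ members in each $C_b$, that $Y_i$ is fixed for $i\in\A$, and that the other $Y_i$ are independent with mean $\mu$. For a unit vector $v$, let $\theta_v$ be the value of $\theta$ on the numbers $\langle v,Y_i\rangle$. Then
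\[
\Big(\E\sup_{\|v\|=1}|\theta_v-\langle v,\mu\rangle|^2\Big)^{1/2}\le350\,L\,\varepsilon(m,B).
\]
\end{proposition}

\begin{IEEEproof}
Let $Z_i=Y_i-\mu$, so that $\|Z_i\|\le2L$ for all $i$ and $\E\|Z_i\|^2\le L^2$ for $i\notin\A$. For a set $K$, let $Z_K$ be the tensor product of the $Z_i$, $i\in K$, in a fixed order. Put $r=2L\sqrt{s/m}$, and note that $r\ge4LF/m=2w$.

Fix $v$ and write $u=t-\langle v,\mu\rangle$. Each product in \eqref{eq:G} expands as
\[
\sum_{K\subseteq S}(-1)^{|K|}u^{s-|K|}\langle v^{\otimes|K|},Z_K\rangle .
\]
Let $G_0$ collect the terms of $G$ with $K\subseteq\A$. These have $|K|\le F$, so $G_0$ is monic and divisible by $u^{F+1}$. We group the other terms by $T=K\setminus\A$. For a nonempty $T\subseteq C_b\setminus\A$ with $|T|\le s$, define
\[
c_{k,T}=\binom ms^{-1}\sum_{\substack{T\subseteq S\subseteq C_b\\|S|=s}}\ \sum_{\substack{K\subseteq S,\ |K|=k\\K\setminus\A=T}}Z_K ,
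\qquad c_k=\frac1B\sum_Tc_{k,T},
\]
where the last sum runs over such sets $T$ in all of the $C_b$. Then $G-G_0=\sum_{k=1}^s(-1)^ku^{s-k}\langle v^{\otimes k},c_k\rangle$. For every unit vector $v$ and every complex $u$ with $|u|\le r$, it follows that
\[
|G-G_0|\le N\triangleq\sum_{k=1}^s\|c_k\|\,r^{s-k}.
\]

We next bound $\E N^2$. If $T\ne T'$, then $\langle c_{k,T},c_{k,T'}\rangle$ is linear in some $Z_i$ with $i\notin\A$, and so has mean zero. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:N2}
\E N^2\le\frac43\sum_k\E\|c_k\|^2(2r)^{2(s-k)}
\le\frac4{3B^2}\sum_T\E\Big(\sum_k\|c_{k,T}\|(2r)^{s-k}\Big)^2 .
\end{equation}
Let $\omega_i=2r+2L$ for $i\in\A$ and $\omega_i=2r$ otherwise. The sum of the $\omega_i$ over any $C_b$ is at most $2rm+2LF\le3rm$. For $|T|=j$, using $\binom ms\ge(m/s)^s$, we obtain
\[
\sum_k\|c_{k,T}\|(2r)^{s-k}
\le\binom ms^{-1}\prod_{i\in T}\|Z_i\|\sum_{S\supseteq T}\ \prod_{i\in S\setminus T}\omega_i
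\le\Big(\frac sm\Big)^s\frac{(3rm)^{s-j}}{(s-j)!}\prod_{i\in T}\|Z_i\| .
\]
Each $C_b$ contains at most $m^j/j!$ such sets, and $\E\prod_{i\in T}\|Z_i\|^2\le L^{2j}=(r^2m/(4s))^j$. Substituting into \eqref{eq:N2},
\[
\E N^2\le\frac{4r^{2s}}{3B}\sum_{j=1}^s\frac{(s/4)^j}{j!}\Big(\frac{(3s)^{s-j}}{(s-j)!}\Big)^2
\le\frac{4r^{2s}}{3B}\,e^{s/4}e^{6s}\le\frac{(25r)^{2s}}B .
\]
By Jensen's inequality and $s\le3F$, the root mean square of $4N^{1/s}$ is at most $100rB^{-1/(2s)}\le350L\sqrt{F/m}\,B^{-1/(2s)}$.

Finally, let $\xi=\|\sum_{i\notin\A}Z_i\|/(mB)$, so that $\E\xi^2\le L^2/(mB)$. The terms $Z_i$ with $i\in\A$ contribute at most $w$ to $|\bar y-\langle v,\mu\rangle|$. Hence $\langle v,\mu\rangle$ is within $\xi$ of its own projection $\mu'$ onto $[\bar y-w,\bar y+w]$. Clearly $|\theta_v-\mu'|\le2w$. We also have $|\theta_v-\mu'|\le4N^{1/s}$. If $4N^{1/s}\le r$, this follows from Lemma~\ref{lem:roots} (or from $G=G_0$ when $N=0$), because projections are nonexpansive. Otherwise it follows from $r\ge2w$. Thus, for all $v$ simultaneously,
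\[
|\theta_v-\langle v,\mu\rangle|\le\min\{4LF/m,\ 4N^{1/s}\}+\xi ,
\]
and the claim follows.
\end{IEEEproof}

\subsection{The Optimal Rate for Scalar Functions}

\begin{theorem}\label{thm:main}
Consider an $(m,B)$-clustered network with $d=1$, and suppose Assumption~\ref{as:bounded} holds. Suppose the reports are sealed, as they are against an uninformed attacker under either condition of Proposition~\ref{prop:seal}. Then for every $P$, the output of Section~\ref{sec:bisect} satisfies
\[
\E\gap(\hat x)\le701\,LD\,\varepsilon(m,B).
\]
\end{theorem}

\begin{IEEEproof}
Condition on $\A$ and on the adversarial reports. At step $j=0,\dots,J-1$ there are $2^j$ possible midpoints, and they do not depend on the reports. Let $\err_j$ be the largest value of $|\theta(y)-\E g_f(x)|$ over these points $x$. Bounding the maximum of the squares by their sum, Proposition~\ref{prop:mean} gives $\E\err_j\le2^{j/2}\cdot350L\varepsilon(m,B)$.

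Suppose the left half is kept at step $j$, with midpoint $x$. Then $\E g_f(x)\ge-\err_j$, so every discarded point $x'$ satisfies $\bar f(x')\ge\bar f(x)-2^{-j-1}D\err_j$. The other case is symmetric. Since $x$ is retained, the minimum of $\bar f$ over the current interval grows by at most $2^{-j-1}D\err_j$. Therefore
\[
\gap(\hat x)\le2^{-J}LD+D\sum_{j<J}2^{-j-1}\err_j .
\]
The result follows from $2^{-J}\le\varepsilon(m,B)$ and $\sum_{j\ge0}2^{-j/2-1}<2$.
\end{IEEEproof}

Together with Theorem~\ref{thm:lower}, this shows that the minimax gap on $\G_{m,B}$, with sealed reports and an uninformed attacker, is $LD\,\varepsilon(m,B)$ up to absolute constants. On the circle of Example~\ref{ex:geo} with $F=1$ and $m=4$, each node has eight neighbors, one ninth of the nodes may be Byzantine, and the gap is $O(LD\,n^{-1/6})$. We have not optimized the constants. Note also that the improvement over $F/m$ begins only when $B$ exceeds $(m/F)^{2F+1}$, and Theorem~\ref{thm:lower} shows that this cannot be avoided in general.

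\begin{remark}\label{rem:empirical}
Let $f_\R$ be the average of the regular nodes' functions, which is the benchmark in \cite{SG}. For $d=1$, the oscillation of $f_\R-\bar f$ on $\X$ is at most $\int_\X|f_\R'-\bar f'|$, whose expectation given $\A$ is at most $LD/\sqrt{|\R|}$. Since $|\R|\ge mB/2$, Theorem~\ref{thm:main} also holds with $f_\R$ in place of $\bar f$, with a larger constant.
\end{remark}

\subsection{A Dimension-Free Rate}

\begin{theorem}\label{thm:dim}
Consider an $(m,B)$-clustered network with sealed reports, and suppose Assumption~\ref{as:bounded} holds. For every $d$ there is a deterministic rule whose output satisfies $\E\gap(\hat x)\le c\,LD\,B^{-1/(4F+4)}$ for every $P$, where $c$ is an absolute constant.
\end{theorem}

\begin{IEEEproof}
Let $J=\lfloor B^{1/(2F+2)}\rfloor$, and form $J$ disjoint groups of $B'=\lfloor B/J\rfloor$ clusters. Fix $x_1\in\X$. At step $j$, compute $\theta_v$ from the vectors $Y_i=g_{\tilde f_i}(x_j)$ of the $j$-th group. Let $\hat g_j$ minimize $\sup_{\|v\|=1}|\theta_v-\langle v,z\rangle|$ over $\|z\|\le L$, and let $x_{j+1}$ be the projection of $x_j-\alpha\hat g_j$ onto $\X$, where $\alpha=D/(L\sqrt J)$. The output is the average of $x_1,\dots,x_J$.

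Conditionally on $\A$, the adversarial reports and the earlier groups, the point $x_j$ is fixed. Let $\mu_j=\E_{f\sim P}g_f(x_j)$. Since $\mu_j$ is a candidate for $z$, Proposition~\ref{prop:mean} gives $\E\|\hat g_j-\mu_j\|\le700L\varepsilon(m,B')$. For a minimizer $x^*$ of $\bar f$, we have
\[
\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-2\alpha\langle\hat g_j,x_j-x^*\rangle+\alpha^2L^2 .
\]
Summing over $j$ shows that the average of $\langle\hat g_j,x_j-x^*\rangle$ is at most $LD/\sqrt J$. Since $\gap(x_j)\le\langle\mu_j,x_j-x^*\rangle$, convexity yields
\[
\E\gap(\hat x)\le LD/\sqrt J+700LD\,\varepsilon(m,B').
\]
Both terms have the claimed order, because $\varepsilon(m,B')\le2(B')^{-1/(4F+2)}$.
\end{IEEEproof}

We do not claim that $\hat g_j$ can be computed in time polynomial in $d$.

\section{A Safety Condition: Remaining in the Convex Hull of the Local Minimizers}\label{sec:safety}

The accuracy guarantees above rest on assumptions that the nodes may be unable to verify. For $d=1$, one further step ensures that the safety guarantee of \cite{SG} holds even if the functions are not random or the attacker is informed. Let $a_f$ denote the smallest minimizer of $f$ on $\X$. In each cluster, find the $(F+1)$-th largest and the $(F+1)$-th smallest of the values $a_{\tilde f_i}$. Let $a^+$ be the maximum of the former over the clusters, and let $a^-$ be the minimum of the latter. Since $m\ge2F+1$, we have $a^-\le a^+$.

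\begin{theorem}\label{thm:safe}
Consider an $(m,B)$-clustered network with $d=1$, and let $\tilde x$ be the projection of $\hat x$ onto $[a^-,a^+]$. Whenever the regular nodes' reports are their true functions, $\tilde x$ lies in the convex hull of the regular nodes' minimizers. Under the hypotheses of Theorem~\ref{thm:main}, we also have $\E\gap(\tilde x)\le725\,LD\,\varepsilon(m,B)$.
\end{theorem}

\begin{IEEEproof}
Each selected value has at least $F+1$ values of its cluster weakly above it and at least $F+1$ weakly below it. It therefore lies between two regular minimizers, which proves the first claim.

Suppose $\hat x>a^+$. Every $f$ with $a_f\le a^+$ satisfies $f(a^+)\le f(\hat x)$. Thus the projection increases $\bar f$ by at most $LD\pi$, where $\pi=P\{f:a_f>a^+\}$. Condition on $\A$, and select $h=m-F$ regular members of each cluster. By the quantile representation, there are independent uniform variables $U_i$ on $[0,1]$ with $P\{f:a_f>a_{f_i}\}\le U_i$. Let $U^{(b)}$ be the $(F+1)$-th smallest of the selected $U_i$ in $C_b$. At most $F$ members of $C_b$ report a value above $a^+$, so $\pi\le\min_bU^{(b)}$.

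Let $u_0=(F+1)/h$, so that $u_0\le\min\{1,4F/m\}$ and $\E U^{(b)}\le u_0$. We have $\Pr[U^{(b)}\le u_0]\ge1/2$, and hence $\Pr[U^{(b)}\le tu_0]\ge t^{F+1}/2$ for $0\le t\le1$. It follows that
\[
\E\pi\le u_0\int_0^1e^{-Bt^{F+1}/2}\,dt+2^{1-B}u_0\le3u_0B^{-1/(F+1)}\le12\,\varepsilon(m,B).
\]
The case $\hat x<a^-$ contributes at most the same amount.
\end{IEEEproof}

\section{Factors that Determine Performance on Arbitrary Networks}\label{sec:general}

We now drop the assumption that the network is clustered, and take $\X=[0,D]$. We first show that the percolation threshold is an obstruction on every graph.

\begin{proposition}\label{prop:pc}
On any graph, for every algorithm there are a distribution $P$ on linear functions satisfying Assumption~\ref{as:bounded} and an uninformed attacker for which $\E\gap(\hat x)\ge LDp_c/8$.
\end{proposition}

\begin{IEEEproof}
Write $p=p_c$ and $\alpha=Lp/2$. Let $\phi_0(x)=\alpha x$ and $\phi_1(x)=-(2-p)\alpha x/p$. We compare two scenarios. In the first, there are no adversaries, and each node draws $\phi_1$ with probability $p$ and $\phi_0$ otherwise. Here $\bar f(x)=-\alpha x$. In the second, every node draws $\phi_0$, so $\bar f(x)=\alpha x$. The attacker samples a $p$-random set $S$. If $S$ is not $(F+1)$-contagious, it takes $\A$ to be the $(F+1)$-closure of $S$ and has the nodes of $S$ use $\phi_1$. Otherwise it does nothing.

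The two executions can be coupled so as to coincide with probability at least $1/2$. The two gaps of any point sum to $\alpha D$, so one of the expected gaps is at least $\alpha D/4$.
\end{IEEEproof}

For example, $p_c$ stays bounded away from zero, with high probability, on random regular graphs of fixed degree greater than $F+2$ \cite{BP}. The floor therefore persists on these well-connected networks, although it vanishes on the geometric networks of Example~\ref{ex:geo}.

We now show that $p_c$ is the only obstruction if the goal is to limit the damage of \emph{undetected} attacks. The sharp statement is obtained for the following class, which replaces Assumption~\ref{as:bounded} in the rest of this section.

\begin{assumption}[Mean-square bound]\label{as:ms}
The class $\funcset$ consists of all differentiable convex functions on $[0,D]$, and $\E_{f\sim P}f'(x)^2\le L^2$ for every $x$, where $L$ is known.
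\end{assumption}

\begin{definition}[Reliable procedures]
A procedure that either outputs a point $\hat x$ or raises an alarm is \emph{$(\eta,\gamma)$-reliable} if the following hold for every $P$ satisfying Assumption~\ref{as:ms}:
\begin{enumerate}
\item If there are no adversaries, the probability of an alarm is at most $\eta$.
\item For every uninformed attacker, including the one with $\A=\emptyset$, the probability that there is no alarm and $\gap(\hat x)>\gamma$ is at most $\eta$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:detect}
For each $\eta\in(0,1/6)$ there is a constant $c_\eta$ such that the following hold for every graph $\G$ and every $F\ge1$.
\begin{enumerate}
\item No procedure is $(\eta,\gamma)$-reliable with $\gamma<LD\sqrt{p_c/20}$.
\item A decision maker who knows $\G$, has sealed reports from all nodes, and uses private randomness has an $(\eta,\gamma)$-reliable procedure with $\gamma=c_\eta LD\sqrt{p_c}$.
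\end{enumerate}
\end{theorem}

The procedure in (ii) is explicit, but we do not claim that it is computationally efficient. It is built from the polynomial
\[
H(z)=\sum_{S\text{ not }(F+1)\text{-contagious}}\ \prod_{i\in S}z_i\prod_{i\notin S}(1-z_i),\qquad z\in\real^V .
\]
On $[0,1]^V$, this is the probability that a random set with the given independent inclusion probabilities is not contagious. We will also evaluate $H$ outside this cube. The key property is that $H(z)=1$ for \emph{every real} $z$ that vanishes outside a proper $F$-local set, since all subsets of such a set appear in the sum.

Since $H$ is affine in each variable, if the $Z_i$ are independent and $Z_k$ has mean $\nu$ and variance $\sigma^2$, then
\begin{equation}\label{eq:quad}
\E H(Z)^2=\|a+\nu b\|_2^2+\sigma^2\|b\|_2^2 .
\end{equation}
Here $H(Z)=a+Z_kb$, where $a$ and $b$ are functions of the other coordinates, and $\|\cdot\|_2$ is the $L^2$ norm. Thus $\E H(Z)^2$ depends only on the means and variances, and is nondecreasing in each variance. Moreover,
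\begin{equation}\label{eq:shift}
\|a+\nu b\|_2^2\le\Big(1+\frac1n\Big)\big(\|a+(\nu+\Delta)b\|_2^2+n\Delta^2\|b\|_2^2\big).
\end{equation}
Hence shifting one mean by $\Delta$, while adding $n\Delta^2$ to the corresponding variance, reduces $\E H(Z)^2$ by at most a factor $1+1/n$.

For $I\subseteq V$, $\lambda>0$ and $y\in\real^I$, define $W(y)=\E H(Z)^2$, where the $Z_i$ are independent, $Z_i=0$ for $i\notin I$, and
\[
Z_i=\lambda\Big(y_i\pm\sqrt{y_i^2+4L^2}\Big)
\]
with a uniformly random sign for $i\in I$. The next lemma says that no adversarial values can make $W$ small if the regular values are centered.

\begin{lemma}\label{lem:evalue}
Let $\A$ be a proper $F$-local set. Let $y_i$ be fixed for $i\in I\cap\A$, and let the other $y_i$ be independent with mean zero and variance at most $L^2$. Then $\E[1/W(y)]\le1$.
\end{lemma}

\begin{IEEEproof}
Number the nodes of $I\setminus\A$ as $1,2,\dots$, and define $W_k$ in the same way as $W$, but with $Z_i=0$ for those after the $k$-th. Then $W_0=1$ by the key property, and the last $W_k$ is $W(y)$. Condition on $y_1,\dots,y_{k-1}$. By \eqref{eq:quad}, with $\lambda$ absorbed into $b$,
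\[
W_k=\|a+y_kb\|_2^2+(y_k^2+4L^2)\|b\|_2^2,\qquad\|a\|_2^2=W_{k-1}.
\]
Assume inductively that $W_{k-1}>0$. Let $\beta=\langle a,b\rangle/\|a\|_2^2$, so that $|\beta|\le\|b\|_2/\|a\|_2$. With $\Gamma=1+4\beta^2L^2$ and $t=\beta y_k/\Gamma$, we have
\[
\frac{W_k}{W_{k-1}}\ge\Gamma+2\beta y_k+2\beta^2y_k^2\ge\Gamma(1+2t+2t^2)>0 .
\]
Since $(1+2t+2t^2)(1-2t+4t^2)=1+2t^2(1+2t+4t^2)\ge1$, averaging over $y_k$ gives
\[
\E\,\frac{W_{k-1}}{W_k}\le\frac{\E(1-2t+4t^2)}\Gamma\le\frac{1+4\beta^2L^2}\Gamma=1 .
\]
Thus $1/W_k$ is a supermartingale starting from $1$.
\end{IEEEproof}

We use this to certify that the mean of numbers $X_i$, $i\in I$, is not far below a reference value $q\in[-L,L]$. Fix $\delta\in(0,L]$, $\zeta>0$ and $K>0$, and set $\lambda=\delta/(2(K+12)L^2)$. Draw independent uniform variables $U_i$ on $[0,1]$, and put
\[
y_i(\tau)=\begin{cases}\delta+X_i-q,&U_i\le\tau,\\ \delta,&U_i>\tau.\end{cases}
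\]
We say that $(X,q)$ \emph{passes} if $W(y(\tau))\le\zeta$ for all $\tau\in[0,1]$. Only finitely many vectors $y(\tau)$ occur.

\begin{lemma}\label{lem:test}
Let $\A$ be a proper $F$-local set. Let $X_i$ be fixed for $i\in I\cap\A$, and let the other $X_i$ be i.i.d.\ with mean $\mu$ and second moment at most $L^2$.
\begin{enumerate}
\item If $\mu\le q-\delta$, then $(X,q)$ passes with probability at most $\zeta$.
\item If $\A=\emptyset$ and $|\mu-q|\le\min\{\delta/2,L\sqrt{K/n}\}$, then $(X,q)$ fails with probability at most $3/\zeta$ times the probability that a $(\lambda\delta/2)$-random subset of $I$ is not $(F+1)$-contagious.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (i), take $\tau=\delta/(q-\mu)$ and condition on $U_i$ for $i\in\A$. The other $y_i(\tau)$ are independent with mean zero. Each is a shift of a mixture of $X_i$ and $q$, so its variance is at most $L^2$. Apply Lemma~\ref{lem:evalue} and Markov's inequality.

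For (ii), condition on all of the $U_i$ and let $\Delta=\mu-q$. Define $W^+$ as $W(y(1))$, but with $4L^2$ replaced by $(K+5)L^2$. Let $M_\tau$ be the expectation of $W^+$ given the $X_i$ with $U_i\le\tau$. This is a nonnegative martingale in $\tau$.

Both $W(y(\tau))$ and $M_\tau$ have the form $\E H(Z)^2$ with independent coordinates. A coordinate with $U_i\le\tau$ has the same mean in both, and a larger variance in $M_\tau$. A coordinate with $U_i>\tau$ has mean $\lambda\delta$ and variance $\lambda^2(\delta^2+4L^2)$ in $W(y(\tau))$. In $M_\tau$ it has mean $\lambda(\delta+\Delta)$ and variance at least $\lambda^2(K+5)L^2\ge\lambda^2(\delta^2+4L^2+n\Delta^2)$. Applying \eqref{eq:quad} and \eqref{eq:shift} one coordinate at a time gives $W(y(\tau))\le(1+1/n)^nM_\tau\le3M_\tau$. By Doob's maximal inequality, the probability of failure is at most $3\,\E W^+/\zeta$.

In $\E W^+$, every coordinate in $I$ has mean $\nu=\lambda(\delta+\Delta)\ge\lambda\delta/2$. Since $\E y_i(1)^2\le L^2+(3\delta/2)^2\le13L^2/4$, its second moment is
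\[
\lambda^2\big(2\E y_i(1)^2+(K+5)L^2\big)\le\lambda^2(K+12)L^2=\lambda\delta/2\le\nu .
\]
Hence $\nu\le1$ and the variance is at most $\nu(1-\nu)$. Replacing each coordinate in $I$ by a Bernoulli variable with mean $\nu$ can only increase $\E H(Z)^2$. On $\{0,1\}^V$, the function $H^2=H$ is the indicator of the sets that are not contagious. Thus $\E W^+$ is at most the probability that a $\nu$-random subset of $I$ is not contagious, and this probability is nonincreasing in $\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:detect}]
For (i), use the two scenarios of Proposition~\ref{prop:pc} with $\alpha=L\sqrt{p_c/5}$. Both satisfy Assumption~\ref{as:ms}. Suppose a procedure is $(\eta,\gamma)$-reliable with $\gamma<\alpha D/2$. In the first scenario, with probability at least $1-2\eta$, there is no alarm and $\hat x>D/2$. In the second scenario the same event has probability at least $1/2-2\eta>\eta$, and it implies $\gap(\hat x)>\gamma$. This is a contradiction.

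For (ii), let $\zeta=\eta/2$, $K=16/\eta$ and $\delta=cL\sqrt{p_c}$, where $c$ is a large constant depending only on $\eta$. We show that $\gamma=3\delta D$ is achievable. Every point has gap at most $LD$, so we may assume $\delta\le L$. By \eqref{eq:pc}, we then have
\begin{equation}\label{eq:large}
n\ge n\delta^2/L^2\ge c^2/2 .
\end{equation}
The decision maker assigns each node independently and uniformly to one of three sets $I_1,I_2,I$, and proceeds as follows (an empty average is taken to be zero):
\begin{enumerate}
\item[(a)] Let $\hat x$ minimize the average of the reports in $I_1$, and set $X_i=\tilde f_i'(\hat x)$.
\item[(b)] Let $q$ be the average of the $X_i$ over $I_2$, projected onto $[-L,L]$.
\item[(c)] If $\hat x<D$, require that $q\ge-2\delta$ and that $(X,q)$ passes on $I$. If $\hat x>0$, require that $q\le2\delta$ and that $(-X,-q)$ passes on $I$.
\item[(d)] Output $\hat x$ if these requirements hold, and raise an alarm otherwise.
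\end{enumerate}

Let $\mu=\bar f'(\hat x)$. Condition on $\A$, the adversarial reports, the partition, and the functions in $I_1\cup I_2$. By Lemma~\ref{lem:test}(i), outside an event of probability $2\zeta=\eta$, the absence of an alarm implies that $\mu\ge-3\delta$ if $\hat x<D$, and that $\mu\le3\delta$ if $\hat x>0$. By convexity, $\gap(\hat x)\le3\delta D$.

Now suppose there are no adversaries. By Chebyshev's inequality, $|I_1|,|I_2|\ge n/4$ except with probability $64/n$. We bound the probabilities of three further events on which these size bounds hold.

First, suppose $\hat x<D$ and $\mu\le-\delta$. The function $\bar f'$ is continuous and nondecreasing, so there is a largest point $x_0$ with $\bar f'(x_0)\le-\delta$. This point is deterministic and $x_0\ge\hat x$, so the average derivative over $I_1$ is nonnegative at $x_0$. This event and its mirror image (with $\hat x>0$ and $\mu\ge\delta$) have total probability at most $8L^2/(n\delta^2)$.

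Second, $|q-\mu|>L\sqrt{K/n}$ has probability at most $4/K=\eta/4$. By \eqref{eq:large}, $L\sqrt{K/n}\le\delta/2$ for large $c$. Outside these two events, the requirements on $q$ in (c) hold and Lemma~\ref{lem:test}(ii) applies.

Third, one of the two tests may fail although the lemma applies. Averaging over $I$, this has probability at most $(6/\zeta)H(p\ones)$, where $p=\lambda\delta/6=c^2p_c/(12(K+12))$. A $p$-random set stochastically contains the union of $\lfloor p/p_c\rfloor$ independent $p_c$-random sets, so $H(p\ones)\le2^{-\lfloor p/p_c\rfloor}$.

By \eqref{eq:large}, the total probability of an alarm is at most $\eta$ once $c$ is large enough.
\end{IEEEproof}

Finding maximum $F$-local sets is NP-hard \cite{SG}. By contrast, $p_c$ can be estimated to within a constant factor in randomized polynomial time, by computing the closures of random sets.

\section{Directions for Future Research}\label{sec:future}

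We have shown that, for i.i.d.\ functions and sealed reports, a constant fraction of locally bounded adversaries need not cause a constant error. We obtained the optimal scalar rate on a ring of clusters, and identified the percolation threshold as the quantity that governs undetected attacks on every graph. The main question left open is whether a small percolation threshold, perhaps with $2F$ in place of $F$, always permits vanishing error without the option of an alarm. It would also be useful to have computationally efficient versions of Theorems~\ref{thm:dim} and~\ref{thm:detect}, and an iterative protocol that attains the rate of Theorem~\ref{thm:main} without disseminating the functions or knowing the clusters.

\begin{thebibliography}{99}

\bibitem{SG} S.~Sundaram and B.~Gharesifard, ``Distributed optimization under adversarial nodes,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~3, 2019 (arXiv preprint, 2016).

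\bibitem{SV} L.~Su and N.~H. Vaidya, ``Byzantine multi-agent optimization: Part I,'' arXiv:1506.04681, 2015.

\bibitem{GV} N.~Gupta and N.~H. Vaidya, ``Resilience in collaborative optimization: Redundant and independent cost functions,'' arXiv:2003.09675, 2020.

\bibitem{KHJ} S.~P. Karimireddy, L.~He, and M.~Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.

\bibitem{AFG} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{Proc. AISTATS}, 2023.

\bibitem{RWL} B.~Ruan, X.~Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.

\bibitem{PLVL} J.~Peng, W.~Li, S.~Vlaski, and Q.~Ling, ``Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning,'' arXiv:2601.02682, 2026.

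\bibitem{Huber} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{CGR} M.~Chen, C.~Gao, and Z.~Ren, ``Robust covariance and scatter matrix estimation under Huber's contamination model,'' \emph{Ann. Statist.}, vol.~46, 2018.

\bibitem{YCRB} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' in \emph{Proc. ICML}, 2018.

\bibitem{ZQLZ} S.~Zhang, C.~Qian, X.~Liu, and C.~Zou, ``Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach,'' arXiv:2604.10013, 2026.

\bibitem{SLT} B.~Sun, Z.~Liu, and E.~J. Tchetgen~Tchetgen, ``Semiparametric efficient G-estimation with invalid instrumental variables,'' \emph{Biometrika}, vol.~110, 2023.

\bibitem{HK} P.~Heinrich and J.~Kahn, ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' \emph{Ann. Statist.}, vol.~46, 2018.

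\bibitem{WY} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, 2020.

\bibitem{BEK} R.~Bhatia, L.~Elsner, and G.~Krause, ``Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix,'' \emph{Linear Algebra Appl.}, vol.~142, 1990.

\bibitem{CGMA} B.~Chor, S.~Goldwasser, S.~Micali, and B.~Awerbuch, ``Verifiable secret sharing and achieving simultaneity in the presence of faults,'' in \emph{Proc. FOCS}, 1985.

\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

\bibitem{Koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial behavior,'' in \emph{Proc. PODC}, 2004.

\bibitem{ZS} H.~Zhang and S.~Sundaram, ``Robustness of information diffusion algorithms to locally bounded adversaries,'' in \emph{Proc. American Control Conf.}, 2012.

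\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{RGVS} A.~Ramdas, P.~Gr\"unwald, V.~Vovk, and G.~Shafer, ``Game-theoretic statistics and safe anytime-valid inference,'' \emph{Statist. Sci.}, vol.~38, 2023.

\bibitem{JLTV} S.~Janson, T.~{\L}uczak, T.~Turova, and T.~Vallier, ``Bootstrap percolation on the random graph $G_{n,p}$,'' \emph{Ann. Appl. Probab.}, vol.~22, 2012.

\bibitem{BP} J.~Balogh and B.~G. Pittel, ``Bootstrap percolation on the random regular graph,'' \emph{Random Structures Algorithms}, vol.~30, 2007.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:lower}: Lower Bounds on the Ring of Clusters}\label{app:lower}

\begin{IEEEproof}
Identify the functions $\pm Lx$ with the signs $\pm1$. We compare two scenarios, in which the drawn signs have means $\delta$ and $-\delta$. The two gaps of any point sum to $\delta LD$. Hence, if the lists of signs in use have distributions at total variation distance $\mathrm{TV}$, then in one of the scenarios
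\begin{equation}\label{eq:lecam}
\E\gap(\hat x)\ge(1-\mathrm{TV})\,\delta LD/2 .
\end{equation}
By Example~\ref{ex:ring}, the attacker may control any $F$ nodes in each cluster. We describe its behavior for mean $\delta$. For mean $-\delta$, all signs are reversed.

\emph{Informed attacker.} Let $\delta=F/(4m)$, and split each cluster into $F$ groups of size at most $2m/F$. Consider a group of size $g$, so that $\delta\le1/(2g)$. For $0\le k<g$ and $1/2\le u\le(1+\delta)/2$,
\[
\frac{d}{du}\Pr[\Bin(g,u)\ge k+1]=g\binom{g-1}ku^k(1-u)^{g-1-k}\le2g\sqrt e\,\binom gk2^{-g}.
\]
Integrating over this interval, whose length is at most $1/(4g)$, shows that the probability increases by at most $\Pr[\Bin(g,1/2)=k]$. Therefore
\[
\Pr[\Bin(g,\tfrac12)\ge k+1]\le\Pr[\Bin(g,\tfrac{1+\delta}2)\ge k+1]\le\Pr[\Bin(g,\tfrac12)\ge k].
\]
Under the quantile coupling, the number of positive signs in the group thus exceeds a $\Bin(g,1/2)$ variable by $0$ or $1$. In the latter case, the attacker corrupts a uniformly chosen node with a positive sign and reverses that sign. The resulting signs are exchangeable with a $\Bin(g,1/2)$ count, and so are uniform. Doing this independently in all groups gives $\mathrm{TV}=0$, which proves (i).

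\emph{Uninformed attacker.} Let
\[
\delta=\frac1{100}\min\Big\{\frac Fm,\ \sqrt{\frac Fm}\,B^{-1/(2s)}\Big\}.
\]
We construct an attack under which the two scenarios have the same moments of all orders below $s$ in each cluster. The construction comes from the classical integral formula for Pad\'e approximants of a power function. Let $\kappa=s\binom ms$, so that $\kappa t^{2F}(1-t)^{m-s}$ is a probability density on $[0,1]$. With $\beta(t)=\delta(1-2/t)$, define
\[
\rho(\sigma)=\kappa\int_0^1\prod_{j=1}^F\big(1+\beta(t)\sigma_j\big)\,t^{2F}(1-t)^{m-s}\,dt,\qquad\sigma\in\{\pm1\}^F .
\]
The average of $\rho$ over $\{\pm1\}^F$ is $1$. We check that $\rho$ is positive, using $\delta\le F/(16m)$. For $t\ge2\delta$ we have $|\beta|\le1$, so the integrand is nonnegative. For $F/m\le t\le2F/m$ we have $|\beta|\le1/2$ and $(1-t)^{m-s}\ge e^{-2F}$. This range contributes at least $(2e^2)^{-F}(F/m)^s\ge4(F/(4m))^s$ to the integral. For $t<2\delta$ each factor $1+\beta\sigma_j$ has modulus at most $4\delta/t$, so this range contributes at least $-(4\delta)^s\ge-(F/(4m))^s$. Since $\kappa\ge(m/s)^s$ and $s\le3F$, we conclude that $\rho\ge12^{-s}$. Thus $\rho$ is a probability density with respect to the uniform distribution.

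Independently in each cluster, the attacker corrupts a uniformly chosen set of $F$ nodes and draws their signs from $\rho$. Let $p_+$ and $p_-$ be the densities of a cluster's signs in the two scenarios, with respect to the uniform distribution on $\{\pm1\}^m$. Both are exchangeable. Let $\hat p_\pm(k)$ be the expected product of $k$ distinct signs. Then
\begin{align*}
\sum_k\binom mk\hat p_+(k)z^k
&=(1+\delta z)^{m-F}\kappa\int_0^1(1+\beta(t)z)^Ft^{2F}(1-t)^{m-s}\,dt\\
&=\kappa z^s\int_{-1/z}^{\delta}(u^2-\delta^2)^F(1+uz)^{m-s}\,du .
\end{align*}
The second equality holds for $z\ne0$ by the substitution $u=\delta-t(1+\delta z)/z$, under which $1+uz=(1+\delta z)(1-t)$ and $u+\delta=-t(1+\beta(t)z)/z$. The same formula holds for $p_-$, with upper limit $-\delta$. Subtracting,
\[
\sum_k\binom mk\big(\hat p_+(k)-\hat p_-(k)\big)z^k=\kappa z^s\int_{-\delta}^\delta(u^2-\delta^2)^F(1+uz)^{m-s}\,du .
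\]
The moments therefore agree for $k<s$. For $k\ge s$, the identity $\binom ms\binom{m-s}{k-s}=\binom mk\binom ks$ gives
\[
|\hat p_+(k)-\hat p_-(k)|\le2s\binom ks\delta^k\le2s(2\delta)^k .
\]
Put $\psi=4em\delta^2/s$, so that $\psi\le B^{-1/s}/900$. By Parseval's identity and $\binom mk\le(em/k)^k$,
\[
\int(p_+-p_-)^2\le4s^2\sum_{k\ge s}\psi^k\le8s^2\psi^s ,
\]
where the integral is with respect to the uniform distribution. For each choice of the corrupted set, the two densities of the regular signs have product $(1-\delta^2)^{m-F}$. The inequality of arithmetic and geometric means then gives
\[
p_++p_-\ge2\cdot12^{-s}e^{-m\delta^2}\ge2\cdot13^{-s}.
\]
Using $4s^2\le4^s$, the squared Hellinger distance for one cluster satisfies
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le(52\psi)^s\le\frac1{4B}.
\]
The squared Hellinger distance is subadditive over independent clusters and bounds $\mathrm{TV}^2$ from above. Hence $\mathrm{TV}\le1/2$, and \eqref{eq:lecam} gives an expected gap of at least $\delta LD/4$.

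Finally, take $\delta=1/(4\sqrt{mB})$ and no adversaries. The squared Hellinger distance is at most $2\delta^2$ per node, so again $\mathrm{TV}\le1/2$, and the expected gap is at least $LD/(16\sqrt{mB})$. The larger of these two bounds is at least $LD\,\varepsilon(m,B)/800$, which proves (ii).
\end{IEEEproof}

\end{document}
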